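# A Proof of the Symmetry Breaking Principle for Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian population loss of a two-layer ReLU network with $d$ neurons and positive output weights, fitted to a target with $d$ orthonormal neurons. The spurious minima found in experiments are highly symmetric, and their analytic study has relied on assuming this symmetry. We prove it for every local minimum. Apart from a bounded number of exceptions, the neurons form two blocks with exact permutation symmetry, and each lies within $O(d^{-1/2})$ of its own target neuron, up to sign. The loss at every local minimum is bounded by an absolute constant, although the target has variance $\Theta(d)$. Conversely, almost every sign pattern carries a spurious minimum. We also show that the skewed Hessian spectrum known for particular families occurs at all local minima.

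---

Gradient methods often fit neural networks well even when the loss has many spurious minima, that is, local minima which are not global. A natural explanation is that all local minima are nearly as good as the global ones. Checking this requires control of minima that nobody has found, and such control has been missing even in the standard student–teacher model

$$\mathcal L(W,\alpha)=\frac12\,\mathbb E_{x\sim\mathcal N(0,I_d)}\Big(\sum_{i=1}^d\alpha_i[w_i\cdot x]_+-\sum_{l=1}^d[x_l]_+\Big)^2. \tag{1}$$

Here $w_1,\dots,w_d$ are the rows of the $d\times d$ matrix $W$. By rotation invariance, (1) covers every orthonormal target with unit output weights.

We consider positive output weights and put $f(W)=\mathcal L(W,\mathbf 1)$. By homogeneity, $(W,\alpha)$ is then a local minimum of $\mathcal L$ exactly when $\mathrm{Diag}(\alpha)W$ is one of $f$. Some sign condition is needed, since $W=0$ with all $\alpha_i<0$ is a local minimum of loss $\Theta(d^2)$.

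Safran and Shamir [15] gave a computer-assisted proof that $f$ has spurious minima for $6\le d\le20$. Arjevani and Field [2, 4] observed that the minima found numerically keep much of the permutation symmetry of the target. They called this the principle of symmetry breaking. By imposing the symmetry, they computed the loss and the Hessian spectrum along several infinite families. Their method leaves open whether other minima exist, with little symmetry or large loss.

This paper establishes the following.

- The principle holds at every local minimum of $f$. Moreover, every local minimum has bounded loss and recovers all but $O(1)$ target neurons up to sign.
- There are at least $(1-o(1))2^dd!$ spurious minima, yet the local minima take only $O(d)$ loss values.
- The bulk and the large outliers of the Hessian spectrum are, to leading order, the same at all local minima.

Sections 1–3 state these results and discuss related work. Section 4 describes the method, and the appendices contain the proofs.

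## 1. Symmetry breaking at all local minima

The function $f$ is invariant under the group $S_d\times S_d$ of row and column permutations. The *isotropy group* $\mathrm{Iso}(W)$ is the subgroup fixing $W$. For $H\subseteq S_d$, write $\Delta H=\{(g,g):g\in H\}$.

The function $f$ is $C^2$ wherever no row vanishes [16, Lemma 1]. Call $W$ *stable* if no row vanishes, $\nabla f(W)=0$ and $\nabla^2f(W)\succeq0$. Every local minimum is stable (Lemma 1).

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every $d$ and every stable $W$. After a permutation of rows and columns, there are $p,q\ge0$ with $p+q\ge d-C$ such that:*

1. $\mathrm{Iso}(W)\supseteq\Delta(S_p\times S_q)$.
2. *$|w_i-e_i|\le C/\sqrt d$ for $i\le p$, and $|w_i+e_i|\le C/\sqrt d$ for $p<i\le p+q$.*
3. $f(W)\le C$.

The symmetry in part 1 is exact. Every local minimum therefore lies in a fixed point space of bounded dimension, which is the starting assumption of [4]. The orders in parts 2 and 3 are optimal. Indeed, the family in [4, Theorem 1, case 1(b)] has rows at distance about $2/\sqrt d$ from $-e_i$, and its loss tends to $\frac12-\frac1\pi$.

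**Earlier work on the principle.** Arjevani and Field [5] suspected that nondegenerate spurious minima always have nontrivial isotropy. Theorem 1 proves this for equal widths and large $d$, without nondegeneracy. Arjevani [1] showed that critical points adjacent to a symmetric one generically inherit some of its symmetry. Huang, Loureiro and Sarao Mannelli [10] found numerically that minima are organized by their number of anti-aligned neurons, and studied them through a two-block ansatz. Theorem 1 shows that this ansatz is forced, up to $O(1)$ neurons.

**Earlier landscape guarantees.** Known results for several target neurons assume proximity to a global minimum [18, 19], a redesigned objective [9], or a much wider student [14]. Zimmermann et al. [20] exclude spurious minima for planar targets when a linear skip connection is added. Theorem 1 concerns the whole landscape of the unmodified loss.

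The theorem also constrains training. Call an initialization *balanced* if $\alpha_i=|w_i|>0$ for all $i$.

**Corollary 1.** *Let $d$ be large, and train both layers of (1) by gradient flow. For almost every balanced initialization, the following holds. If the weights $\alpha_i$ and the directions $w_i/|w_i|$ converge, then the limit of $\mathrm{Diag}(\alpha)W$ is stable, and so satisfies Theorem 1.*

## 2. Families of spurious minima

The families in [4] have one block of size at most three. In fact, almost all the sign patterns allowed by Theorem 1 occur.

**Theorem 2.**

1. *Let $V$ be a signed permutation matrix with $p$ entries $+1$ and $q=d-p$ entries $-1$. If $p$ exceeds an absolute constant, then $f$ has a local minimum of loss $\Theta(q/d)$ whose rows are within $O(p^{-1/2})$ of those of $V$. In particular, $f$ has at least $(1-o(1))2^dd!$ spurious minima.*
2. *The local minima of $f$ take $O(d)$ distinct loss values.*

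Part 2 proves that the loss levels are quantized, as observed in [10].

## 3. The Hessian spectrum at all local minima

The Hessian spectrum was computed for individual families in [3, 4]. Theorem 1 makes the representation-theoretic method of those papers available at every minimum.

**Theorem 3.** *At every stable point, $\nabla^2f$ has $O(1)$ distinct eigenvalues, distributed as follows.*

| Eigenvalue | Number, with multiplicity |
|---|---|
| $\frac14-\frac1{2\pi}+O(d^{-1/2})$ | $d^2/2-O(d)$ |
| $\frac14+\frac1{2\pi}+O(d^{-1/2})$ | $d^2/2-O(d)$ |
| $\frac d4+O(\sqrt d)$ | $d$ |
| $\frac d{2\pi}+O(\sqrt d)$ | $1$ |
| $O(1)$ | the remaining $O(d)$ |

Thus neither the limiting spectral density nor the leading term of the largest eigenvalue distinguishes any spurious minimum from a global one.

## 4. A second-order framework

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Implied constants are absolute, and $o(1)$ refers to $d\to\infty$.

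### 4.1 The loss and its derivatives

On $[-1,1]$ define

$$h(t)=\arcsin t-t,\quad \kappa(t)=h(t)/t,\quad \phi(t)=1-\sqrt{1-t^2},\quad \psi(t)=t\arcsin t-\phi(t).$$

Put $\omega=h(1)=\psi(1)=\frac\pi2-1$. All four functions have nonnegative Taylor coefficients, and $\psi'=\arcsin$. It follows that

$$|h|\le\omega|t|^3,\qquad h'\ge3\kappa,\qquad \phi\le t^2,\qquad t^2/2\le\psi\le\min\{\omega t^2,\tfrac12t\arcsin t\}.$$

Write $w_i=a_iu_i$ with $a_i=|w_i|$. Set $\rho_{ij}=u_i\cdot u_j$ and $P_i=I-u_iu_i^\top$. Let $U$ and $Y$ have rows $u_i$ and $\sqrt{a_i}\,u_i$, let $\sqrt a=(\sqrt{a_i})_i$, and put

$$\Sigma=Y^\top Y,\qquad \bar w=\sum_iw_i=Y^\top\sqrt a,\qquad \lambda=\tfrac\pi2(\bar w-\mathbf 1),\qquad m=\sum_ia_i-d.$$

For unit vectors, $2\pi\,\mathbb E[u\cdot x]_+[v\cdot x]_+=1+\frac\pi2u\cdot v+\psi(u\cdot v)$ [7]. Writing $\psi=\sum_{n\ge1}\psi_nt^{2n}$, we get

$$\mathcal E:=2\pi f=\frac{|\lambda|^2}\pi+\mathcal E_0,\qquad \mathcal E_0=\frac{m^2}2+\frac12\sum_{n\ge1}\psi_n\Big\|\sum_ia_iu_i^{\otimes2n}-\sum_le_l^{\otimes2n}\Big\|_F^2. \tag{2}$$

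Adding mass in a unit direction $u$ changes $\mathcal E$ at the rate

$$\Phi(u)=m+\lambda\cdot u+\sum_ja_j\psi(u\cdot u_j)-\sum_l\psi(u\cdot e_l),$$

and

$$2\mathcal E=\sum_ia_i\Phi(u_i)-\sum_l\Phi(e_l). \tag{3}$$

For each row define

$$s_i=m-\sum_ja_j\phi(\rho_{ij})+\sum_l\phi(u_{il}),\qquad \sigma_i=\sum_{j\ne i}a_j\rho_{ij}\arcsin\rho_{ij},$$

$$r_i=\sum_lu_{il}h(u_{il})\in[0,\omega],\qquad \Psi_i=\sum_l\psi(u_{il})\in[\tfrac12,\omega].$$

The central objects are the matrices

$$R=\mathrm{Diag}(s_i-1)+\big[\sqrt{a_ia_j}\arcsin\rho_{ij}\big]_{ij},\qquad N=\big[\sqrt{a_i}\,h(u_{il})\big]_{il},\qquad D=YY^\top-R.$$

**First derivatives.** With $h$ applied entrywise,

$$\nabla_{w_i}\mathcal E=\lambda+(s_i-1)u_i+\sum_ja_j\arcsin(\rho_{ij})u_j-h(u_i).$$

So a critical point satisfies

$$RY=N-\sqrt a\,\lambda^\top. \tag{4}$$

The component of row $i$ along $u_i$ says that $\Phi(u_i)=0$. We use this in two equivalent forms:

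$$m+\lambda\cdot u_i+\sum_ja_j\psi(\rho_{ij})=\Psi_i,\qquad R_{ii}=r_i-\sigma_i-\lambda\cdot u_i. \tag{5}$$

The orthogonal component says that

$$F_i:=\sum_{j\ne i}a_j\arcsin(\rho_{ij})P_iu_j=P_i\big(h(u_i)-\lambda\big). \tag{6}$$

At a critical point, (3) becomes

$$2\mathcal E=-dm-\lambda\cdot\mathbf 1+\omega d-\sum_ia_i\Psi_i. \tag{7}$$

**Second derivatives.** Write the rows of a direction $Z$ as $\sqrt{a_i}X_i=a_i(\nu_iu_i+\xi_i)$ with $\xi_i\perp u_i$. Put $\dot\rho_{ij}=\xi_i\cdot u_j+\xi_j\cdot u_i$. Differentiating the gradient gives

$$\nabla^2\mathcal E[Z]=\tfrac\pi2|X^\top\sqrt a|^2+\mathcal Q[X],$$

where $\mathcal Q[X]=\nabla^2\mathcal E_0[Z]$ is

$$\begin{aligned}\mathcal Q[X]={}&\mathrm{tr}(X^\top RX)+\frac12\sum_{i\ne j}a_ia_j\big(1+h'(\rho_{ij})\big)\dot\rho_{ij}^2-\sum_{i,l}a_ih'(u_{il})\xi_{il}^2\\&+\Big(\sum_ia_i\nu_i\Big)^2+\sum_ia_i(1-s_i)\nu_i^2-\sum_{i,j}a_ia_j\phi(\rho_{ij})\nu_i\nu_j.\end{aligned} \tag{8}$$

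Terms containing $h'(\pm1)$ are read as zero. We call the second and third terms the *pair term* and the *target term*. For a rotation, $X=YB$ with $B$ skew-symmetric, all $\nu_i$ and $\dot\rho_{ij}$ vanish. Only the trace and the target term then remain.

### 4.2 Outline of the proof

Stability under rotations forces $R$ to have at most two negative eigenvalues. Stability under moving one neuron gives two-sided bounds on $D$. Together these make all but $O(1)$ neurons nearly orthogonal to the rest (Appendix A).

We then examine the entries of $U$ (Appendix B). A large entry which is not close to $\pm1$ produces a negative direction for $R$. An entry of intermediate size is unstable under rotation in the plane of $u_i$ and $e_l$. A large block of small entries is unstable under an average of such rotations.

Finally, the loss is strictly convex on the segment from $W$ to its image under a transposition of two well-aligned neurons of the same sign. Both endpoints are critical, so they coincide (Appendix C).

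Rotations were used to study entrywise norms on the orthogonal group in [6]. Jin [11] used rank-two directions to show that the only local maxima of the $\ell_4$ norm on that group are signed permutations. This is a model case for Appendix B, with exactly orthonormal neurons and a quartic kernel. The null vector argument in Lemma 3 is standard in low-rank optimization [12].

## 5. Conclusion

For equal widths and an orthonormal target, stability alone implies symmetry, feature recovery and bounded loss. Up to boundedly many neurons, the only error a local minimum can make is the choice of signs.

We have not computed $C$, so the results are informative for large $d$. We do not determine whether exceptional neurons actually occur. Wider students also remain open, since Lemmas 3 and 4 use that there are at most $d$ neurons.

## References

1. Y. Arjevani. Symmetry & critical points. arXiv:2408.14445.
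2. Y. Arjevani, M. Field. On the principle of least symmetry breaking in shallow ReLU models. arXiv:1912.11939.
3. Y. Arjevani, M. Field. Analytic characterization of the Hessian in shallow ReLU models: a tale of symmetry. NeurIPS 2020.
4. Y. Arjevani, M. Field. Analytic study of families of spurious minima in two-layer ReLU neural networks: a tale of symmetry II. arXiv:2107.10370.
5. Y. Arjevani, M. Field. Annihilation of spurious minima in two-layer ReLU networks. arXiv:2210.06088.
6. T. Banica, B. Collins, J.-M. Schlenker. On orthogonal matrices maximizing the 1-norm. arXiv:0901.2923.
7. Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS 2009.
8. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
9. R. Ge, J. Lee, T. Ma. Learning one-hidden-layer neural networks with landscape design. ICLR 2018.
10. J. Huang, B. Loureiro, S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412.
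11. D. Jin. Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431.
12. M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. SIAM J. Optim., 2010.
13. J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. Math. Program., 2019.
14. Y. Li, T. Ma, H. Zhang. Learning over-parametrized two-layer neural networks beyond NTK. COLT 2020.
15. I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. arXiv:1712.08968.
16. I. Safran, G. Yehudai, O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. arXiv:2006.01005.
17. M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.
18. K. Zhong, Z. Song, P. Jain, P. Bartlett, I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. ICML 2017.
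19. M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. arXiv:2102.02410.
20. J. P. Zimmermann, M. Grillo, A. Balakin, G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728.

## Appendix A. Bounds at stable points

At a critical point the residual is orthogonal to the student, so $f(W)\le f(0)$. Theorem 1 is therefore trivial for bounded $d$, and we assume that $d$ is large.

We begin with some estimates valid at any $W$ without zero rows. Write

$$R=\mathrm{Diag}(s_i-1)+YY^\top+H,\qquad H_{ij}=\sqrt{a_ia_j}\,h(\rho_{ij}).$$

The matrix $H$ is the entrywise product of $YY^\top$ with the positive semidefinite matrix $[\kappa(\rho_{ij})]$. Hence

$$0\preceq H\preceq\omega\|\Sigma\|I,\qquad \sqrt a^\top H\sqrt a\le\|\Sigma\|_F^2,\qquad |s_i-1|\le|m|+1+u_i^\top\Sigma u_i.$$

Suppose the entries of $U$ in a set $J$ of columns have modulus at most $\epsilon$. Then $|N_{il}|\le\epsilon\sqrt{a_i}\,u_{il}^2$ for $l\in J$. By Cauchy–Schwarz, these columns of $N$ satisfy

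$$\|N_J\|\le\epsilon\|Y\|. \tag{9}$$

For unit vectors $u,v$ and $\xi\perp u$, we have $|\xi\cdot v|\le|\xi|\sqrt{1-(u\cdot v)^2}$. Thus

$$h'(u\cdot v)(\xi\cdot v)^2\le(u\cdot v)^2\,|\xi\cdot v|\,|\xi|. \tag{10}$$

Consequently, whenever $m$ and $\|Y\|$ are bounded,

$$\|R\|=O(1),\qquad \mathcal Q[X]=\Big(\sum_ia_i\nu_i\Big)^2+O(\|X\|_F^2). \tag{11}$$

**Lemma 1** (cf. [16]). *A local minimum has no zero row.*

*Proof.* Perturbing a zero row would give $\Phi\ge0$ everywhere. Rescaling the nonzero rows gives $\Phi(u_j)=0$, so $\mathcal E=0$ by (3). But fewer than $d$ neurons cannot reproduce the $d$ hyperplanes on which the target is not differentiable. ∎

**Lemma 2.** *Every stable point has $m\ge-5$. At any critical point with at most $d$ rows, all nonzero, and with $m\ge-O(1)$,*

$$\|Y\|=O(1),\qquad|\lambda|=O(d^{-1/2}),\qquad m\le o(1).$$

*Proof.* Let $W$ be stable with $m<0$, so that some $a_i<1$. By (8), the trace of $\nabla^2_{w_i}\mathcal E$ over $u_i^\perp$ is $\pi(d-1)+ds_i/a_i$. This is nonnegative, so $m+1\ge s_i\ge-\pi$.

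For the second claim, (2) and (7) give

$$2|\lambda|^2/\pi\le2\mathcal E\le-dm+\sqrt d\,|\lambda|+\omega d.$$

Hence $|\lambda|$ and $|\bar w|$ are $O(\sqrt d)$, while $m=O(1)$ and $\mathcal E=O(d)$. The term $n=1$ of (2) then gives $\|\Sigma\|_F^2=O(d)$.

Put $\Gamma=1+\|\Sigma\|=O(\sqrt d)$. Since $\sum_ia_i(u_i^\top\Sigma u_i)^2\le\Gamma\|\Sigma\|_F^2$, we have $\sum_ia_i(s_i-1)^2=O(\Gamma d)$. Also $|H\sqrt a|^2=O(\Gamma d)$. Multiplying (4) by $\sqrt a^\top$ yields

$$(d+m)\lambda=N^\top\sqrt a-Y^\top\mathrm{Diag}(s_i-1)\sqrt a-\Sigma\bar w-Y^\top H\sqrt a.$$

Each term on the right is $O(\Gamma\sqrt d)$, so $|\lambda|=O(\Gamma/\sqrt d)=O(1)$. Now (5) gives $u_i^\top\Sigma u_i=O(1)$, and so $s_i=O(1)$.

For a unit top eigenvector $z$ of $\Sigma$,

$$\|\Sigma\|^2-O(\Gamma)\le z^\top Y^\top RYz=z^\top Y^\top Nz-(\bar w\cdot z)(\lambda\cdot z)=O(\Gamma).$$

Thus $\Gamma=O(1)$ and $|\lambda|=O(d^{-1/2})$. Finally, some row has $a_i\ge1+m/d$, and (5) gives $m+\omega a_i\le\omega+o(1)$. Hence $m\le o(1)$. ∎

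Until the end of Appendix B, $W$ is stable.

**Lemma 3.**

(a) *$R$ has at most two negative eigenvalues.*

(b) *If $\nu=0$, $\|X\|_F=O(1)$ and $|X^\top\sqrt a|=o(\sqrt d)$, then $\mathcal Q[X]\ge-o(1)$.*

*Proof.* (a) It suffices to show that $\hat R=R+\frac\pi2\sqrt a\sqrt a^\top$ has at most one negative eigenvalue. Stability gives $\mathrm{tr}(X^\top\hat RX)\ge0$ whenever $\nu=0$ and $\dot\rho=0$.

If $Yz=0$ for some $z\ne0$, the directions $X=cz^\top$ show that $\hat R\succeq0$. Otherwise $Y^\top\hat RY$ has the same inertia as $\hat R$. If it had orthonormal eigenvectors $z,z'$ with negative eigenvalues, then $X=Y(zz'^\top-z'z^\top)$ would contradict stability.

(b) Let $X'$ have rows $\sqrt{a_i}P_i\zeta$, where $((d+m)I-\Sigma)\zeta=X^\top\sqrt a$. Then $\|X'\|_F=o(1)$ and $(X-X')^\top\sqrt a=0$. So $\mathcal Q[X-X']\ge0$, and (11) gives the claim. ∎

Put $b=(\frac12-m)/\omega$. Lemma 2 gives $b\ge0.875$.

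**Lemma 4.** *Every row has $\sigma_i\le0.71$ and $a_i\ge\frac14$. Moreover,*

$$0.4\,I\preceq D\preceq(b+0.055)I.$$

*Proof.* **The force on one neuron.** Let $t=\max_l|u_{il}|=\sin\beta$. We have $|P_ih(u_i)|\le|h(u_i)-\kappa(t)u_i|\le\kappa(t)\sqrt{1-t^2}$. The Taylor series give

$$\kappa(t)\sqrt{1-t^2}=\beta\cot\beta-\cos\beta\le\frac{\beta^2}6-\frac{23\beta^4}{360}\le\frac5{46}.$$

By (6),

$$|F_i|\le\kappa(t)\sqrt{1-t^2}+|\lambda|\le0.11. \tag{12}$$

**Moving one neuron.** Choose a unit vector $z$ orthogonal to the other $d-1$ rows, with $u_i\cdot z=\cos\gamma$ and $0\le\gamma\le\pi/2$. Then $|\rho_{ij}|\le\sin\gamma$ for $j\ne i$. If $\gamma=0$, then $\sigma_i=0$.

Otherwise the unit vector $\xi=P_iz/\sin\gamma$ satisfies $\xi\cdot u_j=-\rho_{ij}\cot\gamma$ for $j\ne i$. Pair (6) with $\xi$, and apply Lemma 3(b) to $X=e_i\xi^\top$. Since $\tan x/x$ is increasing, we obtain

$$\sigma_i\cot\gamma\le0.11,\qquad \sigma_i\le r_i+\sigma_i\frac{\cot\gamma}\gamma+o(1). \tag{13}$$

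For $\gamma\le0.8$ this gives $\sigma_i\le0.114$. For $\gamma\ge0.8$ it gives $\sigma_i\le\omega+0.11/0.8+o(1)\le0.71$. By (5),

$$a_i\ge b-\sigma_i/(2\omega)-o(1), \tag{14}$$

and so $a_i\ge\frac14$.

**The spectrum of $D$.** Let $g(t)=\psi(t)-t^2/2=\int_0^th$ and $g_i=\sum_lg(u_{il})$. Then $g_i\le r_i/4$ and $g_i\le g(1)=\omega-\frac12$.

The matrix $D$ is similar to one with diagonal entries $a_i-R_{ii}$ and off-diagonal entries $-a_jh(\rho_{ij})$. By both forms of (5), its Gershgorin intervals have endpoints

$$b+g_i/\omega-r_i+\sum_{j\ne i}a_jG_\pm(|\rho_{ij}|)+o(1),\qquad G_\pm(t)=t\arcsin t-\psi(t)/\omega\pm h(t).$$

For the lower endpoints, $th-g/\omega$ has nonnegative Taylor coefficients. So $r_i-g_i/\omega\le\omega-g(1)/\omega<0.447$. Applying $1-t^{2n}\ge2n(1-t)t^{2n-1}$ termwise gives $\omega t^2-\psi\ge\frac12(1-t)h$ on $[0,1]$. Therefore

$$G_-=t^2-\psi/\omega-(1-t)h\ge-(\omega-\tfrac12)(1-t)t^3\ge-0.018\,t^2.$$

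The lower endpoints are at least $0.875-0.447-0.013-o(1)>0.4$.

For the upper endpoints, $G_+(\sin\beta)=\eta(\beta)\,\beta\sin\beta$, where

$$\eta(\beta)=1-\frac1\omega+\frac{\tan(\beta/2)}{\omega\beta}+\frac1{\sin\beta}-\frac1\beta.$$

This function has nonnegative Taylor coefficients, so it is increasing and convex. In particular $\sum_{j\ne i}a_jG_+(|\rho_{ij}|)\le\eta(\gamma)\sigma_i$. We use (13) and the values $\eta(0.8)<0.32$, $\eta(1.2)<0.49$, $\eta(\pi/2)<0.73$.

- If $\gamma\le0.8$, then $\eta(\gamma)\sigma_i<0.04$.
- If $0.8\le\gamma\le1.2$, convexity gives $\eta(\gamma)\le0.41\gamma$. Hence $\eta(\gamma)\sigma_i\le r_i/2+0.046$.
- If $\gamma\ge1.2$, then $\eta(\gamma)\le\frac34(1-\cot\gamma/\gamma)$, because the right side is concave and the inequality holds at both endpoints. Hence $\eta(\gamma)\sigma_i\le\frac34r_i+o(1)$.

In the first two cases use $g_i/\omega\le r_i/2$. In the third use $g_i/\omega-r_i/4\le g(1)(1/\omega-1)<0.054$. All upper endpoints are at most $b+0.055$. ∎

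**Regular rows.** Let $\Pi_-$ be the projection onto the negative eigenspaces of $R$. Put $n_i=|\Pi_-e_i|^2$, so that $\sum_in_i\le2$. The vector $v=a_i^{-1/2}(R-(R_{ii}+\sigma_i)I)e_i$ satisfies

$$Y^\top v=F_i,\qquad |v|^2\ge\sigma_i,\qquad |\Pi_-v|^2=O(n_i).$$

Since $YY^\top\succeq R+0.4I$,

$$\sigma_i\le2.5|F_i|^2+O(n_i). \tag{15}$$

Call row $i$ *regular* if $\sigma_i\le0.031$. By (12) and (15), all but $O(1)$ rows are regular. By (14), a regular row has $a_i\ge b-0.028\ge0.84$.

**Columns.** For a unit vector $z$, the upper bound on $D$ gives

$$z^\top Y^\top RYz\ge(z^\top\Sigma z)\,(z^\top\Sigma z-b-0.055). \tag{16}$$

Suppose the entries in column $l$ of $U$ have modulus at most $\tau$. For $z=e_l$, (4) bounds the left side by $\kappa(\tau)\Sigma_{ll}+o(1)$. So for every regular row $i$,

$$\Sigma_{ll}\le b+0.056+\kappa(\tau)\le a_i\big(1.1+1.2\,\kappa(\tau)\big). \tag{17}$$

## Appendix B. Recovery of the target

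When studying an entry $(i,l)$ of $U$, we write $a=a_i$, $t=u_{il}$, $c_j=u_{jl}$, $\rho_j=\rho_{ij}$ and

$$\chi=\sum_{j\ne i}a_jc_j^2=\Sigma_{ll}-at^2,\qquad A=\sum_{j\ne i}a_jc_jh(c_j),\qquad A'=r_i-th(t).$$

By (4) and (5),

$$e_l^\top Y^\top RYe_l=ath(t)+A+O(|\lambda_l|),\qquad R_{ii}=th(t)+A'-\sigma_i-\lambda\cdot u_i. \tag{18}$$

A *pivot* is an entry of modulus greater than $0.9$ in a regular row. A row or column is *matched* if it contains a pivot.

**Lemma 5.** *Distinct pivots lie in distinct rows and columns. The other entries of the matched rows and columns have total square sum $O(1)$. Also $\sum_{i\text{ matched}}\sigma_i=O(1)$.*

*Proof.* Let $(i,l)$ be a pivot with $|t|=\cos\theta$, so that $\theta<0.452$. For $j\ne i$ put $\beta_j=\arcsin|\rho_j|$. Regularity and $a_j\ge\frac14$ give $\beta_j\le0.36$. The triangle inequality for angles gives $|c_j|\le\sin(\theta+\beta_j)$, so $c_j^2\le0.53$. This proves the first claim.

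For $0\le x\le1$ we have $\kappa(\sin x)\le x^2/5$. Also $(\theta+\beta_j)^2\le\frac54\theta^2+5\beta_j^2$ and $\beta_j\le\frac\pi2\sin\beta_j$. Hence

$$A\le\tfrac14\chi\theta^2+0.53\cdot\tfrac\pi2\sigma_i\le\tfrac14\chi\theta^2+a\sigma_i,\qquad A'\le\theta^4/5\le0.041\,\theta^2.$$

Put $h_0=h(|t|)>0.219$. By (17), $\chi\le a(0.29+\frac43h_0)$.

Consider $v=Ye_l-\mathrm{sgn}(t)\sqrt{a_i}\,e_i$. By (4) and (18), up to an error $O(|\lambda_l|+|\lambda\cdot u_i|)$,

$$\begin{aligned}v^\top Rv&=A+aA'-a\sigma_i-2a(1-\cos\theta)h_0\\&\le a\theta^2\big(0.0725+h_0/3+0.041-0.98\,h_0\big)\le-0.02\,a\theta^2.\end{aligned}$$

On the other hand, $v^\top Rv\ge-\|R\|\,|\Pi_-v|^2$. Therefore

$$\theta^2=O\big(|\Pi_-Ye_l|^2+n_i+|\lambda_l|+|\lambda\cdot u_i|\big).$$

Each term on the right has bounded sum over the pivots, because $\Pi_-$ has rank at most two, $\|U\|=O(1)$ and $|\lambda|=O(d^{-1/2})$. So the $\theta^2$ have bounded sum. By (12) and (15), so do the $\sigma_i$ of matched rows.

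Finally, $tc_j=\rho_j-(u_i-te_l)\cdot u_j$ gives $\chi=O(\sigma_i+\theta^2)$, which controls the columns. ∎

**Lemma 6.** *The number $n$ of unmatched rows is $O(1)$.*

*Proof.* Suppose that $n\to\infty$ along a sequence of stable points. Let $\epsilon_K$ be the $K$th largest modulus of a non-pivot entry of $U$. Pass to a subsequence on which $\epsilon_K\to\bar\epsilon_K$ for every $K$, and put $\tau=\lim_K\bar\epsilon_K$.

**Case 1: $\tau>0$.** Fix $0<\delta<\tau/2$. The number of non-pivot entries of modulus above $\tau-\delta$ tends to infinity. Each row or column contains boundedly many of them. By Lemma 5, boundedly many lie in matched rows or columns.

Only boundedly many non-pivot entries exceed $\tau+\delta$. Only boundedly many rows are irregular, have $n_i>\delta$, or have $(\bar w\cdot u_i)^2>\delta d$.

Letting $\delta\to0$ slowly, we can therefore choose an entry $(i,l)$ such that:

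- row $i$ is regular and unmatched, $n_i\to0$, and $\bar w\cdot u_i=o(\sqrt d)$;
- $|t|\to\tau$, and every entry in row $i$ or column $l$ has modulus at most $\tau+o(1)$.

In particular $\tau\le0.9$. For the rest of this case we omit $o(1)$ terms. Write $\kappa_0=\kappa(\tau)<0.25$ and $F=\kappa_0\sqrt{1-\tau^2}\le5/46$. By (12) and (15), $\sigma_i\le2.5F^2$.

Take the rotation $X=Y(e_lu_i^\top-u_ie_l^\top)$, for which

$$\xi_i=tu_i-e_l,\qquad \xi_j=c_ju_i-\rho_je_l\quad(j\ne i).$$

Since $X^\top\sqrt a=\bar w_lu_i-(\bar w\cdot u_i)e_l=o(\sqrt d)$, Lemma 3(b) gives $\mathcal Q[X]\ge0$.

Write $Yu_i=\sqrt{a_i}\,e_i+y$, where $y_i=0$ and $y_j=\sqrt{a_j}\rho_j$ otherwise. Expanding with (4) and (18),

$$\mathrm{tr}(X^\top RX)=A+aA'+a\sigma_i+y^\top Ry-2t\sum_{j\ne i}a_j\rho_jh(c_j).$$

In the target term keep only row $i$ and column $l$. Since $h'\ge3\kappa$, it is at most

$$-ah'(t)(1-t^2)^2-3at^2A'-3\sum_{j\ne i}a_j\kappa(c_j)(tc_j-\rho_j)^2.$$

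Add the two expressions and use the identity

$$c^2-2t\rho c-3(tc-\rho)^2=(1-2t^2)c^2+\rho^2-(tc-2\rho)^2.$$

The result is

$$ah'(\tau)(1-\tau^2)^2\le(1-2\tau^2)(A+aA')+a\sigma_i+\kappa_0|y|^2+y^\top Ry.$$

By Lemma 4, the last two terms sum to at most $|Y^\top y|^2$. The component of $Y^\top y$ along $u_i$ lies in $[0,\sigma_i]$. Its orthogonal component is $F_i-\sum_{j\ne i}a_jh(\rho_j)P_iu_j$. This has norm at most $F+\omega\sigma_i/2$, because $|h(\rho)|\sqrt{1-\rho^2}\le\omega\rho^2/2$.

As $\sigma_i\le0.272F$, we get $|Y^\top y|^2\le1.25F^2$. The last three terms therefore sum to at most $(2.5a+1.25)F^2\le4aF^2$.

Now use $A\le\kappa_0\chi$, $A'\le\kappa_0(1-\tau^2)$ and (17). Dividing by $a(1-\tau^2)$ gives

$$h'(\tau)(1-\tau^2)\le4\kappa_0^2+[1-2\tau^2]_+\,\kappa_0\Big(2+\frac{0.1+1.2\kappa_0}{1-\tau^2}\Big). \tag{19}$$

The left side equals $s-s^2$, where $s=\sqrt{1-\tau^2}$. Inequality (19) fails on all of $(0,0.9]$:

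- If $\tau^2\le\frac12$, then $\kappa_0<0.111$. Using $h'\ge3\kappa$, (19) gives $1+\tau^2\le0.1+5.2\kappa_0<0.68$.
- If $\frac12\le\tau^2\le\frac34$, the left side exceeds $0.207$ and the right side is below $0.176$.
- If $\frac34\le\tau^2\le0.81$, the left side exceeds $0.245$ and the right side is below $0.239$.

**Case 2: $\tau=0$.** Fix a large $K$. Let $J_K$ be the set of unmatched columns whose entries all have modulus at most $\epsilon_K$. Then $|J_K|\ge n-K$. Put

$$M_K=\sum_i\sum_{l\in J_K}a_iu_{il}h(u_{il}).$$

Let $\Pi$ be the orthogonal projection onto

$$\{z\in\mathbb R^{J_K}:\ z\cdot\bar w=0,\ \Pi_-Yz=0\},$$

which has codimension at most three in $\mathbb R^{J_K}$. Lemma 5 and $\|U\|=O(1)$ give

$$\sum_{i\text{ unmatched}}(1-|\Pi u_i|^2)=O(K). \tag{20}$$

So the at most $n^2$ entries in unmatched rows and columns $J_K$ have square sum $n-O(K)$. Since $th(t)\ge t^4/6$, Cauchy–Schwarz gives

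$$M_K\ge\tfrac1{24}-o(1). \tag{21}$$

By (4), $\Lambda:=\Pi Y^\top RY\Pi$ equals $\Pi Y^\top N\Pi$. It is positive semidefinite by the choice of $\Pi$. By (9),

$$\|\Lambda\|=O(\epsilon_K),\qquad \mathrm{tr}\,\Lambda=M_K+O(\epsilon_K).$$

For large $K$, (16) and (17) thus give $\Pi\Sigma\Pi\preceq(b+0.06)I$ and $\Sigma_{ll}\le b+0.06$ for $l\in J_K$.

Call a pair $(i,l)$ with $l\in J_K$ *good* if row $i$ is regular and both $x=\Pi u_i$ and $z=\Pi e_l$ have squared norm at least $0.99$. Then $|x\cdot z|\le\epsilon_K+0.01\le0.02$. The rotation $X=Y(zx^\top-xz^\top)$ satisfies $X^\top\sqrt a=0$ and

$$\mathrm{tr}(X^\top RX)\le1.02\,(u_i^\top\Lambda u_i+\Lambda_{ll}),\qquad \xi_{il}^2=\big(|x|^2|z|^2-(x\cdot z)^2\big)^2\ge0.959.$$

Stability and $h'\ge3\kappa$ therefore give

$$2.8\,a_i\kappa(u_{il})\le u_i^\top\Lambda u_i+\Lambda_{ll}.$$

Split $M_K=M_{\rm good}+M_{\rm bad}$ according to whether the pair is good. Multiply the last inequality by $a_iu_{il}^2$ and sum over good pairs:

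$$2.8(b-0.028)M_{\rm good}\le\mathrm{tr}(\Lambda\Sigma)+\sum_l\Sigma_{ll}\Lambda_{ll}\le2(b+0.06)\,\mathrm{tr}\,\Lambda.$$

Since $b\ge0.875$, we have $M_{\rm good}\le0.8M_K+O(\epsilon_K)$. That is, $M_K\le5M_{\rm bad}+O(\epsilon_K)$.

A pair which is not good lies in one of at most $300$ columns, in a matched row, or, by (20), in one of $O(K)$ unmatched rows. The first two kinds contribute $O(\epsilon_K^2)$, using Lemma 5. For any $L\ge K$, the third kind contributes at most $M_K-M_L+O(K\epsilon_L^2)$. Hence

$$M_K\le5(M_K-M_L)+O(K\epsilon_L^2)+O(\epsilon_K).$$

Taking $L=K$ shows that $M_K$ is bounded along the sequence. Pass to a subsequence on which $M_K\to\bar M_K$ for all large $K$. By (21), the $\bar M_K$ decrease to a limit $\bar M\ge\frac1{24}$. In the last display let $d\to\infty$, then $L\to\infty$, then $K\to\infty$. We get $\bar M\le0$, a contradiction. ∎

**Proof of Theorem 1, part 3.** Lemmas 5 and 6 give $\sum_i\sigma_i=O(1)$ and $\sum_i|\Psi_i-\omega|=O(1)$. Also $\sum_i|\lambda\cdot u_i|=O(1)$. So (5) gives

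$$\sum_i|m+\omega(a_i-1)|=O(1).$$

Since $\sum_i(a_i-1)=m$, it follows that $m=O(1/d)$ and $\sum_i|a_i-1|=O(1)$. Equation (7) now gives $\mathcal E=O(1)$. ∎

These estimates and Lemma 4 also show that, after permuting rows, there is a diagonal sign matrix $V$ with

$$\|W-V\|_F=O(1),\qquad m=O(1/d),\qquad D\preceq0.932\,I. \tag{22}$$

## Appendix C. Exact symmetry

The next lemma does not assume that $W$ is critical.

**Lemma 7.** *For every $L$ there are $\delta,c_0>0$ with the following property. Suppose that all $a_i\ge1/L$, and that $\|W\|\le L$, $|m|\le\delta$ and $D\preceq0.932I$. Let $S$ be a set of one or two indices and let $\varepsilon=\pm1$. Suppose that row $k$ and column $k$ of $W$ are within $\delta$ of $\varepsilon e_k$ for each $k\in S$.*

*Let $T$ change the sign of the coordinate in $S$ if $|S|=1$, and exchange the two coordinates if $|S|=2$. Then, at every point of the segment from $W$ to $TWT$,*

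$$\nabla^2\mathcal E_0[Z]\ge c_0\|Z\|_F^2$$

*for all $Z$ such that $Z_{jl}=0$ whenever $j,l\notin S$.*

*Proof.* Implied constants here depend on $L$.

**The hypotheses persist along the segment.** The segment has length $O(\delta)$. The function $m$ has equal endpoint values and second derivative $O(\delta^2)$, so $\dot m=O(\delta^2)$.

For $\xi\perp u$ and $\rho=u\cdot v$, we have $(\xi\cdot v)^2/(1-\rho^2)\le(\xi\cdot v)^2+\rho^2|\xi|^2$. Hence the matrices $[\arcsin\rho_{ij}]$ and $[\arcsin u_{il}]$ move at speed $O(\delta)$ in Frobenius norm. Since $d\phi=\rho\,d\arcsin\rho$, each $s_i$ also moves at speed $O(\delta)$. So $R$ and $D$ change by $O(\delta)$ in operator norm, and the hypotheses hold up to $O(\delta)$ on the whole segment.

**The Hessian at a point of the segment.** Normalize $\|X\|_F=1$. Let $Y'$ and $R'$ be the principal submatrices indexed by the complement of $S$. For $k\in S$, let $\zeta_k$ and $c_k$ be row $k$ and column $k$ of $X$, restricted to that complement.

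For $k\in S$ we have $\sum_{j\ne k}\rho_{kj}^2=O(\delta^2)$, $s_k=O(\delta)$ and $Re_k=\omega e_k+O(\delta)$. For $j\notin S$ we have $|\nu_j|=O(\delta)|X_j|$. The terms of (8) are then as follows.

- The trace is $\sum_{k\in S}(\omega|X_k|^2+c_k^\top R'c_k)+O(\delta)$.
- The pair term is at least $\sum_{k\in S}|Y'\zeta_k+\varepsilon c_k|^2-O(\delta)$. Here we keep only the pairs with exactly one index in $S$.
- By (10), the target term has modulus at most $\sum_{j,l}a_j|\xi_j|\,u_{jl}^2|\xi_{jl}|=O(\delta)$. Indeed, for $j\in S$ we have $|\xi_{jj}|=O(\delta)|X_j|$ and $\sum_{l\ne j}u_{jl}^2=O(\delta^2)$. For $j\notin S$ we have $|\xi_{jl}|\le|\nu_j|$ when $l\notin S$, and $\sum_{l\in S}u_{jl}^2=O(\delta^2)$.
- The second line of (8) is at least $-O(\delta)$, because its last two sums cancel on $S$ up to $O(\delta)$.

Moreover $R'\succeq Y'Y'^\top-(0.932+O(\delta))I$. Splitting the cross term with weights $\frac34$ and $\frac14$ gives

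$$2|c^\top Y'\zeta|\le|Y'^\top c|^2+\tfrac9{16}|\zeta|^2+|Y'\zeta|^2+\tfrac1{16}|c|^2.$$

Altogether,

$$\mathcal Q[X]\ge\sum_{k\in S}\Big[(\omega-\tfrac9{16})|X_k|^2+(1-0.932-\tfrac1{16})|c_k|^2\Big]-O(\delta)\ge0.005-O(\delta).$$

Taking $\delta$ small proves the lemma. ∎

**Proof of Theorem 1, parts 1 and 2.** By (22), for all but $O(1)$ indices $k$, row $k$ and column $k$ of $W$ are within $\delta$ of $V_{kk}e_k$. Divide these indices by sign into blocks of sizes $p$ and $q$.

Let $T$ be a transposition within a block. Both $W$ and $TWT$ are critical points. If they were distinct, Lemma 7 and the convexity of $|\lambda|^2$ would make $\mathcal E$ strictly convex on the segment between them. This is impossible, so $TWT=W$. Part 1 follows.

Next let $T$ be the sign change at an index $k$ in a block, and put $Z=TWT-W$. Thus $Z$ is $-2$ times the off-diagonal part of row $k$ and column $k$ of $W$. The function $t\mapsto\mathcal E_0(W+tZ)$ is symmetric about $t=\frac12$. Lemma 7 and criticality give

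$$\tfrac{c_0}2\|Z\|_F^2\le-\langle\nabla\mathcal E_0(W),Z\rangle=\lambda\cdot Z^\top\mathbf 1\le|\lambda|\,\|Z\|_F+2|\lambda_k|\,|\bar w_k-W_{kk}|.$$

By (4), $(N-RY)e_k=\lambda_k\sqrt a$. Outside coordinate $k$, the left side has norm $O(\|Z\|_F)$, since this holds for $Ne_k$, $Ye_k$ and $Re_k$. Hence $|\lambda_k|=O(\|Z\|_F/\sqrt d)$.

As $\bar w_k=O(1)$, we conclude that $\|Z\|_F=O(d^{-1/2})$. It follows that $\sigma_k=O(1/d)$, and (5) gives $a_k=1+O(d^{-1/2})$. This proves part 2. ∎

## Appendix D. Proofs of the remaining results

### D.1 Proof of Theorem 2

**Part 1.** We may assume that $V=\mathrm{Diag}(I_p,-I_q)$. Let $\mathcal W$ be the space of matrices fixed by $\Delta(S_p\times S_q)$. Let $\Omega\subset\mathcal W$ consist of those whose rows are within a small constant $\delta_1$ of the rows of $V$. Let $W$ minimize $\mathcal E$ on $\Omega$.

*Upper bound on the loss.* Let $z$ be the indicator vector of the last $q$ coordinates, and put $W_0=V+\frac2d\mathbf 1z^\top\in\Omega$. At $W_0$ we have $\lambda=0$, and $\|W_0-V\|_F^2=4q/d$. On the segment from $V$ to $W_0$, $\|Y\|=O(1)$ and $\dot m=\frac2d\sum_iu_i\cdot z=O(q/d)$. Both $\mathcal E_0$ and its gradient vanish at $V$, so (11) gives

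$$\mathcal E(W)\le\mathcal E(W_0)=O(q/d).$$

By (2), $m$ and $\|W\|$ are bounded at $W$, independently of $\delta_1$.

*Distance to $V$.* Let $U_3=[u_{il}^3]$. The entries of $U_3^\top W-I$ are among the entries of the tensor in the term $n=2$ of (2). Also $\|U_3-V\|_F=O(\delta_1)\|W-V\|_F$. Hence

$$\|W-V\|_F=\|VW-I\|_F\le O(\sqrt{\mathcal E})+O(\delta_1)\|W-V\|_F.$$

For small $\delta_1$ this gives $\|W-V\|_F^2=O(\mathcal E)=O(q/d)$. Furthermore,

$$2\sqrt q=|V\mathbf 1-\mathbf 1|\le\sqrt d\,\|W-V\|_F+|\lambda|=O(\sqrt{d\,\mathcal E}),$$

so $\mathcal E=\Theta(q/d)$. By symmetry, every row and column of $W-V$ has norm $O(p^{-1/2})$.

*Local minimality.* For large $p$, the point $W$ is interior to $\Omega$. The gradient is tangent to $\mathcal W$ at points of $\mathcal W$, so $W$ is critical. Lemma 2 and (5) give $m=O(p^{-1/2})$ and $D=(1-\omega)I+O(p^{-1/2})$. Thus Lemma 7 applies to every transposition $T$ within a block.

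The Hessian preserves $\mathcal W^\perp$. An eigenvector $Z\in\mathcal W^\perp$ is moved by some such $T$. Then $Z-TZT$ is an eigenvector with the same eigenvalue, which is positive by Lemma 7. So the Hessian is positive definite on $\mathcal W^\perp$, at $W$ and nearby. For $W'\in\mathcal W$ near $W$ and small $Z\in\mathcal W^\perp$, it follows that

$$\mathcal E(W'+Z)\ge\mathcal E(W')\ge\mathcal E(W).$$

Different matrices $V$ give different minima, and these are spurious when $q\ge1$.

**Part 2.** By Theorem 1, every local minimum is equivalent to a critical point of $f$ restricted to the fixed space of $\Delta(S_p\times S_q)$, for one of $O(d)$ pairs $(p,q)$. Fix the bounded quantities $d-p-q$, $\min(p,2)$ and $\min(q,2)$. The restriction is then given by one formula in boundedly many coordinates, with $p$ and $q$ as real parameters.

This formula uses only arithmetic, square roots and $\arcsin$, so it is definable in the o-minimal structure $\mathbb R_{\rm an}$. In a definable family, the number of connected components is uniformly bounded, and each component is connected by piecewise $C^1$ paths [8]. Apply this to the critical sets, restricted to matrices without zero rows. The loss is constant on each component, so each pair $(p,q)$ contributes $O(1)$ values. ∎

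### D.2 Proof of Theorem 3

Discard any block of size less than four. The Hessian commutes with $\Delta(S_p\times S_q)$. For $p\ge4$, the space $\mathbb R^p$ is the sum of the trivial and standard representations of $S_p$. The $p\times p$ matrices are the sum of two trivial, three standard and two further irreducible representations [3]. So the full matrix space has $O(1)$ irreducible summands, and the Hessian has $O(1)$ distinct eigenvalues.

By (11),

$$\nabla^2\mathcal E[Z]=\tfrac\pi2|Z^\top\mathbf 1|^2+\langle U,Z\rangle^2+O(\|Z\|_F^2).$$

The first form has eigenvalue $\pi d/2$ on the $d$-dimensional space $\{\mathbf 1z^\top\}$ and vanishes on its complement. We have $\|U\|_F^2=d$, and the projection of $U$ onto that space has norm $O(1)$. This gives $d$ eigenvalues $\pi d/2+O(\sqrt d)$ and one eigenvalue $d+O(\sqrt d)$. The first two forms have total rank $d+1$, so all other eigenvalues are $O(1)$.

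Now consider the matrices supported on the blocks, with zero diagonal and with zero row and column sums in every sub-block. They form the sum of the isotypic components other than the trivial and standard ones. This subspace is therefore preserved by the Hessian, and it has codimension $O(d)$.

On this subspace $\nu=0$ and $X^\top\sqrt a=0$. On the zero-sum vectors of a block, $R$ and $Y$ act as scalars. By Appendix C these are $\omega+O(d^{-1/2})$ and $\pm1+O(d^{-1/2})$. Hence (8) becomes

$$\nabla^2\mathcal E[Z]=\omega\|Z\|_F^2+\tfrac12\|Z+VZ^\top V\|_F^2+O(d^{-1/2})\|Z\|_F^2.$$

The involution $Z\mapsto VZ^\top V$ has two eigenspaces in this subspace, each of dimension $d^2/2-O(d)$. On them the leading form has eigenvalues $\omega$ and $\omega+2$. Dividing by $2\pi$ gives the table. ∎

### D.3 Proof of Corollary 1

Gradient flow preserves balance. In the variables $a_i=\alpha_i|w_i|$ and $u_i=w_i/|w_i|$, after rescaling time, it reads

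$$\dot a_i=-2a_i\Phi(u_i),\qquad \dot u_i=-\nabla\Phi(u_i),$$

where derivatives of $\Phi$ are taken on the sphere. The kernel $\psi(u\cdot v)$ is $C^2$ on the product of spheres, so this is a $C^1$ vector field on $\mathbb R^d\times(S^{d-1})^d$.

Suppose the linearization at an equilibrium has a positive eigenvalue. By the center-stable manifold theorem [17, Theorem III.7], the trajectories that stay near it lie in a submanifold of positive codimension. A countable covering, as in [13], shows that only a null set of initializations converge to such equilibria.

Consider then a limit with no positive eigenvalue, and suppose that $a_i=0$. The linearization is block triangular, with $-2\Phi(u_i)$ and $-\nabla^2\Phi(u_i)$ among its diagonal blocks. Hence

$$\Phi(u_i)\ge0,\qquad\nabla\Phi(u_i)=0,\qquad\nabla^2\Phi(u_i)\succeq0.$$

The trace of this Hessian is $ds_i-(d-1)\Phi(u_i)$, so $m\ge s_i-1\ge-1$. Lemma 2, applied to the nonzero neurons, gives $|\lambda|=o(1)$ and $m\le o(1)$.

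The condition $\nabla\Phi(u_i)=0$ is (6). For a unit vector $\xi\perp u_i$,

$$0\le\nabla^2\Phi(u_i)[\xi]\le r_i-\sigma_i-\lambda\cdot u_i+\sum_{j\ne i}a_j\big(1+h'(\rho_{ij})\big)(\xi\cdot u_j)^2.$$

These two facts give (13) exactly as before, so $\sigma_i\le0.71$. But then

$$\Phi(u_i)\le m+|\lambda|+\sigma_i/2-\tfrac12<0,$$

a contradiction. Thus all $a_i$ are positive. Near the limit the flow is a Riemannian gradient flow of $\mathcal E$, so the absence of positive eigenvalues means that the limit is stable. ∎
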